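# Equationality Cannot Be Tested in One Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order formula is an *equation* when the class of sets it defines has finite one-sided eluder dimension. A theory is *equational* when every formula is a Boolean combination of equations. Equationality strengthens stability, and it has remained open whether it shares two basic properties of stability: that it can be tested on formulas in one variable, and that it passes to reducts. We show that it has neither. First, we construct an $\omega$-stable theory in which every formula $\varphi(x;y)$ with $|x|=1$ is a Boolean combination of equations, while some formula with $|x|=2$ is not. Second, we show that a term algebra, which is equational, has a non-equational reduct. Both proofs can be phrased in terms of the decomposition of eluder sequences into stars and thresholds. Stability excludes thresholds, so the task is to control which types can occur together in a star.

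## 1 Introduction

Pillay and Srour [15] introduced **equations** to capture, in an arbitrary theory, the descending chain condition for algebraic varieties. Modules, algebraically closed fields and differentially closed fields of characteristic zero are all equational, and every equational theory is stable.

By a theorem of Shelah, stability need only be checked for formulas $\varphi(x;y)$ in which $x$ is a single variable. Call a theory **1-equational** if every such formula is a Boolean combination of equations. The following question has remained open (see [7, 12]).

**Question 1.** *Is every 1-equational theory equational?*

A positive answer would reduce proofs of equationality to the study of definable subsets of the structure itself, with no need to examine its powers.

Stability also survives when symbols are removed from the language. For equationality this is unclear, because the equations used to express a formula may be lost. This gives a second open question (see [7, 1]).

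**Question 2.** *Is every reduct of an equational theory equational?*

Both questions can be phrased in terms of the **eluder dimension**. Li, Kamath, Foster and Srebro [10] showed by a Ramsey argument that every long eluder sequence contains a long *star* or a long *threshold* sequence. In a stable theory only stars remain. A star has one type off its diagonal and one type on it, so stars define a directed graph on types. A cycle through two distinct types refutes equationality, while a suitable rank that decreases along the edges proves it. To answer Question 1, we build a structure that has such a cycle in two variables and such a rank in one.

### 1.1 Main contributions

Section 2 states the two criteria, and Section 3 gives our construction. We then answer both questions negatively.

1. There is a one-sorted $\omega$-stable theory that is 1-equational but not equational (Theorem 6). The failure occurs already for $|x|=|y|=2$.
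2. There is an equational structure with a non-equational reduct to one definable binary relation (Theorem 7).

### 1.2 Related work

**Stars and thresholds.** The Ramsey argument of [10, Section 5.1] also appears in work of Fabiański, Pilipczuk, Siebertz and Toruńczyk [3], phrased for semi-ladders, co-matchings and ladders. Chernikov and Mennen [1] study formulas with finite one-sided star number, which they call semi-equations.

**Non-equational stable theories.** Hrushovski and Srour [5] gave the first example, a two-colored free pseudospace. Martin-Pizarro and Ziegler [13] reworked and extended it. Sela [16] showed that free groups are not equational; see also Müller and Sklinos [14]. Our two-colored blocks adapt the idea of [5], and the cycle criterion is from [13].

**Proving equationality.** Junker and Lascar [8] described equations through indiscernible sequences. Proposition 1 is a form of their description, and our rank argument is in the spirit of the finite-rank results in [5, 8].

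**Constructions.** We use Hrushovski's predimension method [4]. The new ingredient is a predimension under which the blocks responsible for non-equationality add no dimension. Section 5 follows the idea of Evans [2] that forgetting how a free structure was generated can produce a more complicated reduct.

## 2 Equations and stars

We work in a monster model $\mathbb M$ of a complete theory $T$. Formulas have no parameters, and $x,y$ are tuples of variables. We use standard facts about forking, canonical bases $\mathrm{Cb}$ and Lascar rank $\mathrm U$, as in [9].

**Definition 1.** A sequence $(a_1,b_1),\dots,(a_m,b_m)$ is an **eluder sequence** for $\varphi(x;y)$ if
$$\neg\varphi(a_i,b_i)\ \text{ for all } i,\qquad \varphi(a_i,b_j)\ \text{ for all } i<j.$$
It is a **star** if $\varphi(a_i,b_j)$ holds for all $i>j$, and a **threshold** sequence if it fails for all $i>j$. The formula $\varphi$ is an **equation** if its eluder sequences have bounded length. The theory is **equational** if every $\varphi(x;y)$ is equivalent to a Boolean combination of equations $\psi(x;y)$.

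In the terminology of [10], $\varphi$ is an equation when the class $\{\varphi(\cdot,b)\}$ has finite eluder dimension with respect to the all-true function. Asking instead that every definable set be a Boolean combination of instances of equations gives the same notion of equational theory [7].

**Definition 2.** For complete types $p(x,y)$ and $q(x,y)$ over $\emptyset$, write $p\to q$ if there is a sequence $(a_i,b_i)_{i\ge1}$ with
$$\mathrm{tp}(a_ib_j)=p\ \text{ for } i\ne j,\qquad \mathrm{tp}(a_ib_i)=q\ \text{ for all } i.$$

By Ramsey's theorem and compactness, the sequence may be taken indiscernible.

**Proposition 1** (cf. [8, 10, 13]). *Let $T$ be stable. A formula $\varphi$ is an equation if and only if $\varphi\in p$ and $p\to q$ imply $\varphi\in q$. In particular, if $p\to q\to p$ with $p\neq q$, then $T$ is not equational.*

*Proof.* If $p\to q$ and $\varphi\in p\setminus q$, then $\varphi$ has an infinite star. Conversely, a non-equation has an infinite indiscernible eluder sequence. If $\mathrm{tp}(a_1b_2)\ne\mathrm{tp}(a_2b_1)$, then some formula has arbitrarily long threshold sequences, contradicting stability. So $\mathrm{tp}(a_1b_2)\to\mathrm{tp}(a_1b_1)$, and only the first of these types contains $\varphi$. Finally, if $p\to q\to p$, then $p$ and $q$ contain the same equations. ∎

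**Proposition 2.** *Let $T$ be stable and fix $x,y$. Suppose $r$ maps the complete types in $(x,y)$ to a well-ordered set, and that:*

*(i) if $p\to q$ and $q\ne p$, then $r(q)<r(p)$;*

*(ii) each $p$ contains a formula $\theta_p$ such that $r(q)<r(p)$ for every other $q\ni\theta_p$.*

*Then every $\varphi(x;y)$ is a Boolean combination of equations.*

*Proof.* We show by induction on $r(p)$ that $\theta_p$ can be replaced by an equation $E_p$. Let
$$Y=\{q:\ \theta_p\notin q,\ \text{and } p'\to q\text{ for some }p'\ni\theta_p\}.$$
This set is closed by compactness, and each $q\in Y$ satisfies $r(q)<r(p')\le r(p)$. Hence $Y$ is covered by finitely many equations $E_{q_1},\dots,E_{q_k}$ with $q_i\in Y$. Put
$$E_p=\theta_p\vee E_{q_1}\vee\dots\vee E_{q_k}.$$
This formula is preserved along $\to$, so it is an equation. Every type other than $p$ that contains it has smaller rank.

If $p\ne q$ and $r(p)\le r(q)$, then $E_p\in p\setminus q$. So equations separate types, and compactness finishes the proof. ∎

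## 3 Boards and predimension

We first describe a tree-like structure made of stars.

**Definition 3.** A **board** consists of **cells**, each red or blue, and **blocks**, subject to the following conditions.

- Each block is a square array $(e_{ij})_{i,j\in I}$ of distinct cells, with $I\neq\emptyset$. Its diagonal cells have one color, and its other cells have the other color.
- The cell–block incidence graph is a forest. Its components are called **trees**.

The language records colors and, for each block, its cells, diagonal, rows and columns. A board is **full** if all blocks are infinite and every cell is diagonal in infinitely many blocks and off-diagonal in infinitely many blocks.

A **piece** is a nonempty finite connected set of cells and blocks that contains, from each of its blocks, exactly the cells of a nonempty principal subarray.

A **row-line** is a class of the equivalence relation on cells generated by sharing a row of some block. Column-lines are defined likewise. A **line** is either of these, and lines of different kinds count as distinct. Two cells lie on the same row-line exactly when consecutive cells on the path between them share a row, and similarly for columns. It follows that distinct lines share at most one cell. It also follows that the lines of a piece correspond to the ambient lines that meet it.

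**Lemma 3.**

*(i) If $P\subseteq P'$ are pieces, every embedding of $P$ into a full board extends to $P'$.*

*(ii) If two distinct lines each meet both pieces $P$ and $P'$, then $P\cap P'$ is a piece. It meets every line that meets both $P$ and $P'$.*

*(iii) Suppose $t$ pieces lie in one tree at pairwise distance at least $5$, and the $i$-th meets $\lambda_i$ lines. Then their union meets at least $\sum_i\lambda_i-(t-1)$ lines.*

The proof is in Appendix A. We now add the sort that will be the universe of our example.

**Definition 4.** A **labelled board** is a board together with a set of **points**. Each cell has a *left* and a *right* ordered pair of points. The left pair is constant along rows and the right pair along columns, so each line carries a pair of points.

A **configuration** is a finite set $X$ of points, lines and trees that contains the tree and the points of each of its lines. Its **predimension** is
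$$\delta(X)=\#\text{points}-2\cdot\#\text{lines}+3\cdot\#\text{trees}.$$
We call $X$ **strong** if $\delta(Y)\ge\delta(X)$ for every configuration $Y\supseteq X$.

A **pattern** is a finite labelled board. A **subpattern** $A$ of $M$ consists of finitely many pieces in distinct trees and finitely many points, including all labels of those pieces. Its points, lines and trees form a configuration $[A]$. We put $\delta(A)=\delta([A])$, and write $A\le M$ if $[A]$ is strong.

Lying in distinct trees is not a first-order condition, so we need a substitute. A **copy** of a pattern is an embedded image whose pieces are at pairwise distance at least $5$. This condition is first-order. We use three facts throughout.

- **(F1)** We have $\delta(X\cup Y)+\delta(X\cap Y)=\delta(X)+\delta(Y)$. So $X$ is strong if and only if $\delta(X\cap Y)\le\delta(Y)$ for all $Y$. Hence intersections of strong configurations are strong, and $\le$ is transitive.
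- **(F2)** Adding to $X$ a line from one of its trees, together with its points, does not increase $\delta$. So $X\subseteq[A]$ for some subpattern $A$ with $\delta(A)\le\delta(X)$. We may require $A$ to contain any finitely many given cells and blocks from the trees of $X$.
- **(F3)** The configuration spanned by a copy of $A$ has predimension at most $\delta(A)$, with equality only if its pieces lie in distinct trees. Indeed, by Lemma 3(iii), placing $t$ pieces in one tree changes $\delta$ by at most $-3(t-1)+2(t-1)$.

**The construction.** Suppose $A$ is a subpattern of patterns $B_1$ and $B_2$. Their **free amalgam** is their disjoint union over $A$, with the missing cells filled in wherever a block has gained indices on both sides. The colors and labels of these cells are forced. The points, lines and trees of the amalgam are those of $B_1$ and $B_2$, glued along $[A]$. By (F1), if $A$ is strong in both $B_i$, then both $B_i$ are strong in the amalgam.

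The usual Fraïssé argument therefore gives a labelled board $M_0$, the union of a chain of patterns $\emptyset\le A_1\le A_2\le\cdots$, with the following property:

> $(\ast)$ If $A\le M_0$ and $A\le B$ for a pattern $B$, then $B$ embeds over $A$ as a strong subpattern.

Let $T_0=\mathrm{Th}(M_0)$, with monster model $\mathbb M$. From now on, "strong" means strong in $\mathbb M$ unless stated otherwise.

**Proposition 4.**

*(i) Every finite subset of a model $M\preceq\mathbb M$ lies in a strong subpattern contained in $M$.*

*(ii) Property $(\ast)$ holds in $\mathbb M$.*

*(iii) Isomorphisms between strong subpatterns are elementary.*

*(iv) Every finite tuple of points $b$ lies in a least strong subpattern $\mathrm{core}(b)\subseteq\mathrm{acl}(b)$. Its predimension $d(b)$ is the minimum of $\delta$ over all configurations containing $b$.*

**Proposition 5.** *The theory $T_0$ is $\omega$-stable. Moreover, suppose $A\subseteq B$ are strong subpatterns with $\delta(A)=\delta(B)$. Then $\mathrm U(B/A)$ is finite, and*
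$$\mathrm{Cb}(B/M)\subseteq\mathrm{dcl}^{\rm eq}(B\cap M)$$
*for every countable saturated model $M\supseteq A$.*

These are proved in Appendices B and C.

## 4 One variable versus two

Let $T$ be the one-sorted theory of the points of $M_0$, with a symbol for each relation on points that is $\emptyset$-definable in $M_0$. Tuples of points have the same types in $T$ and $T_0$, so we continue to work in $\mathbb M$.

**Theorem 6.** *The theory $T$ is $\omega$-stable, and:*

*(i) some formula $\varphi(x;y)$ with $|x|=|y|=2$ is not a Boolean combination of equations;*

*(ii) every formula $\varphi(x;y)$ with $|x|=1$ is a Boolean combination of equations.*

The weights in $\delta$ explain the difference. The left pair of a generic cell has dimension $1$ over its right pair, strictly between the extremes $0$ and $2$. A single point has no such intermediate case. It is either generic or covered by Proposition 5.

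*Proof.* The theory $T$ inherits $\omega$-stability from $T_0$.

**Part (i).** By Proposition 4(ii), there is a strong subpattern consisting of one cell with four distinct points. Its predimension is $3$. The points labelling the lines of its tree are then pairwise distinct, since a coincidence would lower $\delta$. So every piece containing this cell is strong. Every cell of such a piece is strong in that piece, and hence in $\mathbb M$.

By Proposition 4(iii), the labels of all red cells in this tree realize one type $p(x,y)$, where $x$ is the left pair and $y$ the right pair. The labels of its blue cells realize one type $q(x,y)$. A block with blue diagonal witnesses $p\to q$, and a block with red diagonal witnesses $q\to p$.

Let $\varphi(x;y)$ say that some red cell has left pair $x$ and right pair $y$. Then $\varphi\in p$. Suppose a blue cell of our tree had the same labels as some red cell. If the red cell lies in another tree, adding that tree and its two lines lowers $\delta$ by $1$. If it lies in the same tree, it supplies a new line with no new points, which lowers $\delta$ by $2$. Both cases contradict strongness, so $\varphi\notin q$. By Proposition 1, $\varphi$ is not a Boolean combination of equations.

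**Part (ii).** Let $|x|=1$. For $p=\mathrm{tp}(ab)$ define
$$r(p)=\bigl(d(ab),\ \mathrm U(a/b)\bigr),$$
ordered lexicographically. We check the two conditions of Proposition 2.

For condition (ii), let $\theta_p(x,y)$ say that there is a copy of $\mathrm{core}(ab)$ with $xy$ in place of $ab$. If $\theta_p(a',b')$ holds, then $d(a'b')\le d(ab)$ by (F3). In the case of equality, the copy is a strong subpattern, so $a'b'$ realizes $p$.

For condition (i), note that $d(ab)\in\{d(b),d(b)+1\}$. Call $a$ *generic over $b$* in the second case. Then $\mathrm{core}(b)\cup\{a\}$ is strong, so $\mathrm{tp}(ab)$ is determined by $\mathrm{tp}(b)$. By Proposition 4, every strong $A$ has a unique type of point $v\notin A$ with $A\cup\{v\}$ strong. These types cohere to a global $\emptyset$-invariant type. Thus a point generic over $b$ is independent from $b$.

Now let $p\to q$ with $p\neq q$. The two types have the same restriction to $y$. If $p$ is generic, then $q$ is not, and the first coordinate of $r$ drops.

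Suppose $p$ is not generic. Take an indiscernible witness $(a_i,b_i)$, and a countable model $Z$ over which it is a Morley sequence. Put $C=\mathrm{Cb}(a_1/Z)$. Since $a_1$ is independent from $b_2$ over $Z$, there is a countable saturated model $M\supseteq Zb_2$ independent from $a_1$ over $Z$. Then $C=\mathrm{Cb}(a_1/M)$.

Apply Proposition 5 to $A=\mathrm{core}(b_2)$ and $B=\mathrm{core}(a_1b_2)$. It shows that $\mathrm U(a_1/b_2)$ is finite and that $C\subseteq\mathrm{acl}^{\rm eq}(a_1b_2)$. Additivity of finite Lascar rank gives
$$\mathrm U(a_1/b_2)=\mathrm U(a_1/C)+\mathrm U(C/b_2).$$
Since $b_1$ and $b_2$ have the same type over $C$, we also have
$$\mathrm U(a_1/b_1)\le \mathrm U(a_1C/b_1)=\mathrm U(a_1/Cb_1)+\mathrm U(C/b_2).$$
If $a_1$ were independent from $b_1$ over $C$, stationarity over $C$ would give $q=p$. So $\mathrm U(a_1/Cb_1)<\mathrm U(a_1/C)$, and therefore
$$\mathrm U(a_1/b_1)<\mathrm U(a_1/b_2)\le \mathrm U(a_1).$$
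In particular $a_1$ is not generic over $b_1$. The first coordinate of $r$ is thus unchanged, and the second drops. ∎

## 5 Reducts

A reduct can identify two types and thereby close a path of stars into a cycle. We show that this happens in a term algebra.

Let $F$ be the algebra of terms built from countably infinitely many generators with two 4-ary symbols $f$ and $g$. Mal'cev's quantifier elimination [11] (see also [6, Section 2.7]) states that every formula is equivalent in $F$ to a Boolean combination of formulas of the forms
$$u(z)=u'(z'),\qquad \text{“}u(z)\text{ begins with }f\text{”},\qquad \text{“}u(z)\text{ begins with }g\text{”}.$$
Here $z,z'$ are single variables, and $u,u'$ are compositions of the maps that select an argument of a term and fix generators. For any partition of the variables, two instances of such a formula are equal or disjoint. So each is an equation, and $F$ is equational.

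For $c=(a,b,k)\in F^3$ and indices in $F\cup\{*\}$, put
$$f_c(*)=a,\qquad g_c(*)=b,\qquad f_c(i)=f(a,b,k,i),\qquad g_c(i)=g(a,b,k,i)\quad(i\in F).$$
Let $N$ be the set of all pairs $(f_c(i),g_c(j))$ with $c\in F^3$ and $i\ne j$ in $F\cup\{*\}$. This relation is definable in $F$.

**Theorem 7.** *The structure $(F,f,g,N)$ is equational, and its reduct $(F,N)$ is not.*

*Proof.* The first claim was shown above, and it implies that $(F,N)$ is stable.

Fix a triple $c=(a,b,k)$ of distinct generators and a permutation $\tau$ of $F\cup\{*\}$. We construct an automorphism $\sigma$ of $(F,N)$ that fixes all generators other than $a,b$ and satisfies
$$\sigma f_c(i)=f_c(\tau i),\qquad \sigma g_c(i)=g_c(\tau i).$$
These rules define a permutation of the set $S$ consisting of the generators and all $f_c(i)$ and $g_c(i)$.

Let $K_{a,b}=F\setminus\{k\}$, and let $K_{u,v}=F$ for every other pair $(u,v)$. Fix bijections $\nu_{u,v}:K_{u,v}\to F$. Each term outside $S$ is uniquely of the form $h(u,v,w,i)$ with $h\in\{f,g\}$ and $w\in K_{u,v}$. Define recursively
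$$\sigma\, h(u,v,w,i)=h\bigl(\sigma u,\ \sigma v,\ \nu_{\sigma u,\sigma v}^{-1}\nu_{u,v}(w),\ i\bigr).$$
By induction on terms, the same recipe for $\tau^{-1}$ gives the inverse of $\sigma$. For each $c'\neq c$ there is a $c''\ne c$ such that $\sigma f_{c'}(i)=f_{c''}(i)$ and $\sigma g_{c'}(i)=g_{c''}(i)$ for all indices $i$. The same holds for the inverse. Hence $\sigma$ is an automorphism of $(F,N)$.

In $(F,N)$, let $p$ be the type of a pair of distinct generators, and let $q$ be the type of $(a,g_c(j))$ for $j\in F$. By the automorphisms above and permutations of the generators, neither type depends on the choices made. We have $N\in q\setminus p$.

The automorphisms also show that $(f_c(i),g_c(j))$ realizes $q$ when $i\ne j$ and $p$ when $i=j$. So $q\to p$.

For the converse, take disjoint triples $c_1,c_2,\dots$ of distinct generators and fix $j\in F$. Put $a_m=f_{c_m}(*)$ and $b_m=g_{c_m}(j)$. Then $(a_m,b_m)$ realizes $q$. For $m\ne n$, the automorphism for $c_n$ that swaps $*$ and $j$ fixes $a_m$ and sends $b_n$ to another generator. So $(a_m,b_n)$ realizes $p$. Thus $p\to q$, and Proposition 1 applies. ∎

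## 6 What about finite rank?

Every strongly minimal theory is 1-equational, since its definable subsets are uniformly finite or cofinite. Our results do not decide whether every strongly minimal theory is equational. A direct collapse of our construction would bound the size of the blocks and destroy the stars used in Theorem 6(i), so a further idea is needed.

## References

1. A. Chernikov and A. Mennen. Semi-equational theories. arXiv:2204.13790.
2. D. Evans. Ample dividing. *J. Symbolic Logic*, 2003.
3. G. Fabiański, M. Pilipczuk, S. Siebertz and S. Toruńczyk. Progressive algorithms for domination and independence. *STACS*, 2019.
4. E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic*, 1993.
5. E. Hrushovski and G. Srour. On stable non-equational theories. Manuscript, 1989.
6. W. Hodges. *Model Theory*. Cambridge University Press, 1993.
7. M. Junker. A note on equational theories. *J. Symbolic Logic*, 2000.
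8. M. Junker and D. Lascar. The indiscernible topology: a mock Zariski topology. *J. Math. Logic*, 2001.
9. A. Pillay. *Geometric Stability Theory*. Oxford University Press, 1996.
10. G. Li, P. Kamath, D. J. Foster and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.
11. A. I. Mal'cev. Axiomatizable classes of locally free algebras of various types. In *The Metamathematics of Algebraic Systems*, North-Holland, 1971.
12. A. Martin-Pizarro and M. Ziegler. Equational theories of fields. *J. Symbolic Logic*, 2020.
13. A. Martin-Pizarro and M. Ziegler. Trois couleurs: a new non-equational theory. *Fund. Math.*, 2021.
14. I. Müller and R. Sklinos. Nonequational stable groups. Preprint, 2017.
15. A. Pillay and G. Srour. Closed sets and chain conditions in stable theories. *J. Symbolic Logic*, 1984.
16. Z. Sela. Free and hyperbolic groups are not equational. Preprint, 2012.

## A Proof of Lemma 3

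**Part (i).** We can pass from $P$ to $P'$ by steps of two kinds: attach a $1\times1$ or $2\times2$ block at an existing cell, or add an index to an existing block. Fullness allows each step to be repeated in the target. Because the target is a forest, the added cells are new and have no unwanted incidences.

**Part (ii).** For each line $\ell$ meeting both pieces, take a path $\gamma_\ell$ from a cell of $\ell\cap P$ to a cell of $\ell\cap P'$. All cells of this path lie on $\ell$. If a block of $P$ lies on $\gamma_\ell$, then the preceding cell is in $P$. So $P$ contains the index of the row or column that $\ell$ occupies in that block. The same holds for $P'$, using the following cell.

Suppose $P\cap P'=\emptyset$. The shortest path between the pieces lies on $\gamma_\ell$ and $\gamma_{\ell'}$ for two distinct lines, so it contains exactly one cell $e$. One of its ends is then a block adjacent to $e$, say a block of $P$. Both indices of $e$ in this block belong to $P$. So $e\in P$, contradicting the choice of a shortest path.

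Thus $P\cap P'$ is a nonempty subtree, and every $\gamma_\ell$ passes through it. If it does so at a cell, that cell lies on $\ell$. If it does so at a block, then the diagonal cell of $\ell$ in that block belongs to both pieces. Hence $P\cap P'$ meets $\ell$. Being connected and containing a cell, it has a nonempty principal subarray in each of its blocks, so it is a piece.

**Part (iii).** It suffices to show that the incidence graph between the pieces and the lines meeting them is acyclic. Suppose $P_1,\ell_1,\dots,P_k,\ell_k$ is a cycle. Let $\gamma_i$ be the shortest path in the tree from $P_i$ to $P_{i+1}$, with indices modulo $k$. It has at least five edges, and its cells lie on $\ell_i$. Consecutive paths share at most one cell, and hence at most two edges.

Join the paths $\gamma_i$ by paths inside the pieces to form a closed walk. Cancelling the backtracking at each junction removes at most two edges from each end of each $\gamma_i$. This leaves a nonempty closed walk without backtracking, which cannot exist in a tree. ∎

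## B Proof of Proposition 4

The following first-order schemes hold in $M_0$, and hence in every model of $T_0$.

- **(T1)** The structure is a full labelled board.
- **(T2)** There is no copy of a pattern with negative predimension.
- **(T3)** If $A\le B$ and $B$ adds only new points and new trees to $A$, then every copy of $A$ extends to a copy of $B$.

Scheme (T1) follows from $(\ast)$, because enlarging a piece with fresh labels is a strong extension. Scheme (T2) follows from (F3). For (T3), place the copy of $A$ inside some $D\le M_0$, and attach the new points and trees of $B$ to the corresponding points of $D$. The result is a strong extension of $D$, so $(\ast)$ applies.

**Part (i).** By (T2) and (F2), all configurations in $M$ have $\delta\ge0$. Minimize $\delta$ over the supersets of a given configuration and apply (F2). This gives a subpattern strong in $M$.

By (F2) and (F3), a subpattern fails to be strong exactly when it lies in a copy of a pattern with smaller predimension. So strongness is expressed by a set of formulas, as is lying in distinct trees. Both properties therefore pass to $\mathbb M$.

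**Part (ii).** Let $A$ be strong. We first realize three kinds of extension.

*Enlarging pieces.* Suppose we enlarge the pieces of $A$ and give the new lines distinct fresh labels. Lemma 3(i) embeds the enlarged pieces in $\mathbb M$. The labels of the new lines there are also distinct and fresh, since otherwise $\delta$ would drop. The image has predimension $\delta(A)$, so it is strong.

*Adding points and trees at no cost.* Suppose $A\le B$ is as in (T3) and $\delta(B)=\delta(A)$. Take a copy of $B$ over $A$. By (F3) and the strongness of $A$, its pieces lie in distinct trees, and it is strong.

*Adding a generic point.* We seek $v\notin A$ with $A\cup\{v\}$ strong. For $m\ge4$, let $Z_m$ have points $z_i$ for $i\in\mathbb Z/m$. For each $i$, it has a one-cell tree labelled $(z_i,z_{i+1};z_{i+2},z_{i+3})$. Then $\delta(Z_m)=0$. Every nonempty proper subconfiguration has $\delta>0$, because $j$ cells use more than $j$ points when $0<j<m$.

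By the previous case, we may embed $A\sqcup Z_m$ strongly over $A$. Let $Y\supseteq[A]\cup\{z_0\}$ have $\delta(Y)\le\delta(A)$. By (F1), $\delta(Y\cap[Z_m])\le0$, so $Y\supseteq[Z_m]$. Thus $A\cup\{z_0\}$ lies in no copy of a pattern with predimension at most $\delta(A)$ and fewer than $m$ points. Since $m$ is arbitrary, saturation gives $v$.

Now let $A\le B$ be arbitrary. Let $A'$ be obtained by enlarging the pieces of $A$ to their whole trees in $B$, with their labels. Since $A\le B$, this is an extension of the first kind, and $A'\le B$. Add a maximal set of points to $A'$ subject to the result $A''$ being strong in $B$. We can realize $A''$ by adding generic points one at a time.

By maximality, each point of $B$ lies in a configuration that contains $[A'']$ and has predimension $\delta(A'')$. By (F1), the union of these configurations has the same predimension. Adding the remaining lines and trees of $B$ cannot increase $\delta$, because each tree has at least two lines. Hence $\delta(B)=\delta(A'')$, and $B$ is an extension of $A''$ of the second kind.

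**Part (iii).** Parts (i) and (ii) show that the isomorphisms between strong subpatterns form a back-and-forth system.

**Part (iv).** By (F1), there is a least strong configuration $X$ containing $b$. A configuration that minimizes $\delta$ among those containing $b$ is strong, so it contains $X$. Hence $X$ is also a minimizer.

Each tree of $X$ has at least two lines in $X$, since otherwise deleting it would lower $\delta$. By Lemma 3(ii), there is a least piece meeting these lines. These pieces, their labels and the points of $X$ form a subpattern, which is strong by (F2). It is contained in every strong subpattern containing $b$. It is finite and invariant under automorphisms fixing $b$, so it lies in $\mathrm{acl}(b)$. ∎

## C Proof of Proposition 5

Let $M\preceq\mathbb M$, and let $A\subseteq B$ be strong subpatterns with $A\subseteq M$. Call $(A,B)$ **tight over $M$** if
$$\delta(Y)-\delta(D)\ge\delta(B)-\delta(A)$$
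for every strong subpattern $D$ with $A\subseteq D\subseteq M$ and every configuration $Y\supseteq[B]\cup[D]$.

**Claim 8.** *If $(A,B)$ is tight over $M$, then $\mathrm{tp}(B/M)$ is determined by $K=B\cap M$ and the isomorphism type of $B$ over $K$.*

*Proof.* Let $D$ be strong with $K\subseteq D\subseteq M$, and put $X=[B]\cap[D]$. Since $X\supseteq[A]$,
$$\delta([B]\cup[D])-\delta(D)=\delta(B)-\delta(X)\le\delta(B)-\delta(A).$$
By tightness, equality holds and $[B]\cup[D]$ is strong. In particular $\delta(X)=\delta(A)$.

Every tree of $X$ has at least two lines in $X$. This is clear for the trees of $A$. If it failed for another tree, deleting that tree would contradict the strongness of $A$. Lemma 3(ii) now shows that $K=B\cap D$ is a subpattern with $[K]=X$.

Fill in the missing cells in the blocks common to $B$ and $D$. The result is a subpattern isomorphic to the free amalgam of $B$ and $D$ over $K$. Its configuration is $[B]\cup[D]$, so it is strong. By Proposition 4(iii), this determines $\mathrm{tp}(B/D)$. By Proposition 4(i), such sets $D$ exhaust $M$. ∎

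To prove $\omega$-stability, fix a countable $M$ and a finite tuple $e$. Among all strong $A\subseteq M$ and strong $B\supseteq A\cup e$, choose a pair minimizing the nonnegative integer $\delta(B)-\delta(A)$. This pair is tight. Indeed, given $D$ and $Y$ as in the definition, minimizing $\delta$ above $Y$ and applying (F2) gives a strong $B'\supseteq B\cup D$ with $\delta(B')\le\delta(Y)$. By Claim 8, there are only countably many possibilities for $\mathrm{tp}(e/M)$.

Now suppose $\delta(A)=\delta(B)$. Then $(A,B)$ is tight over every model $M\supseteq A$, because each $D$ is strong. If $M$ is countable and saturated, Claim 8 shows that $\mathrm{tp}(B/M)$ is invariant under $\mathrm{Aut}(M/B\cap M)$. Hence $\mathrm{Cb}(B/M)\subseteq\mathrm{dcl}^{\rm eq}(B\cap M)$.

Consequently, a forking extension to a larger countable saturated model must strictly enlarge the intersection of $B$ with the model. This can happen at most $|B|$ times, so $\mathrm U(B/A)\le|B|$. ∎
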